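# Optimized primal dual fixed point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's accelerated primal dual fixed point method (APDFP) solves $\min_x f(x)+g(Bx)$ with a partial primal-dual gap of order $L/k^2+\|B\|/k$, provided that $g$ is Lipschitz continuous. We give a variant with the same cost per iteration that works for every proper closed convex $g$. On balls of radii $R_x,R_y$ it reaches a gap $\varepsilon$ within $\lceil S+\frac12\rceil$ iterations, where
$$S=\sqrt{\frac{LR_x^2}{\varepsilon}+\frac{\|B\|^2R_x^2R_y^2}{4\varepsilon^2}} .$$
A finer count and a matching lower bound show that, for all values of the parameters, no deterministic method with this cost per iteration saves more than five iterations in the worst case. We also show that the estimate for APDFP itself does not extend to unbounded domains, and that on such domains a tuning parameter is unavoidable.

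## 1. Introduction.

We study the convex problem
$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(Bx).\tag{1.1}$$
Here $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient ($L>0$), $g:\mathbb R^r\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $B\in\mathbb R^{r\times d}$. Examples include total variation imaging, the fused lasso and linearly constrained minimization. The associated saddle point problem is
$$\min_x\max_y\ \mathcal L(x,y):=f(x)+\langle Bx,y\rangle-g^*(y).\tag{1.2}$$
We are interested in methods whose iterations use one gradient of $f$, one product with each of $B$ and $B^T$, and the proximity operator of $g^*$. We first recall what is known about them.

### 1.1. $B=I$.

Nesterov's method [18] and FISTA [2] guarantee an objective error of about $2LR^2/k^2$, where $R$ is the initial distance to a solution. For $g=0$, the optimized gradient method (OGM) of Kim and Fessler [14] halves this bound, and Drori [9] proved that it is exactly optimal. OptISTA, due to Jang, Das Gupta and Ryu [13], is exactly optimal for general $g$. In this case the complexity is therefore $(1+o(1))\sqrt{LR^2/\varepsilon}$.

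### 1.2. $B\neq I$.

**1.2.1. Accelerated primal dual methods.** The rate $O(L/k^2+\|B\|/k)$ is attained by the accelerated primal dual method of Chen, Lan and Ouyang [6] and by accelerated ADMM [19]. Driggs, Ehrhardt, Schönlieb and Tang [8, (4.14)] obtain, without boundedness assumptions, the bound
$$\frac{4L+\sqrt2\,\|B\|k}{(k+1)(k+2)}\,(R_x^2+R_y^2)\tag{1.3}$$
for the gap on balls of radii $R_x,R_y$ around the starting point. Faster rates are available under strong convexity of the primal or the dual problem [7, 21]. Without it the order is optimal, by Nemirovsky [17] and Ouyang and Xu [20]. To our knowledge, the upper and lower bounds for (1.1) have so far agreed only up to constant factors.

**1.2.2. Primal dual fixed point.** The primal dual fixed point method (PDFP) [5, 16, 10] uses a parameter $\lambda>0$ with $\lambda\|B\|^2\le1$. Throughout we put
$$M=\lambda^{-1}I-BB^T\succeq0,\qquad \|y\|_M^2=\langle My,y\rangle ,$$
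and $\rho_{\max}(M)$ is the largest eigenvalue of $M$. Zhu [22] accelerated PDFP as follows, where $z=(x,y)$ and $z_1^{\rm ag}=z_1$:
$$
\begin{aligned}
x_k^{\rm md}&=(1-\theta_k)x_k^{\rm ag}+\theta_kx_k, &
\bar x_k&=x_k-\tfrac{\gamma_k}{\theta_k}\big(\nabla f(x_k^{\rm md})+B^Ty_k\big),\\
y_{k+1}&=\operatorname{Prox}_{\frac{\lambda\theta_k}{\gamma_k}g^*}\big(y_k+\tfrac{\lambda\theta_k}{\gamma_k}B\bar x_k\big), &
x_{k+1}&=x_k-\tfrac{\gamma_k}{\theta_k}\big(\nabla f(x_k^{\rm md})+B^Ty_{k+1}\big),\\
z_{k+1}^{\rm ag}&=(1-\theta_k)z_k^{\rm ag}+\theta_kz_{k+1}.
\end{aligned}\tag{1.4}
$$
Suppose that $g$ is Lipschitz continuous, $\theta_k=2/(k+1)$ and $\gamma_k=1/(L+ck)$ with $0<c<L$. Then [22, Theorem 3.2 and Corollary 3.3] bound the partial primal-dual gap by
$$\frac{2(L+ck)}{(k+1)^2}\,\Omega_1+\frac{\rho_{\max}(M)}{2(L+ck)}\,\Omega_2 .\tag{1.5}$$
The constants $\Omega_1,\Omega_2$ bound the squared distances from all the iterates to the sets on which the gap is measured. The case of an unbounded dual domain is left open in [22, Remark 3.5].

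We propose an optimized primal dual fixed point method (OPDFP) that improves this result in three ways.

1. It needs no Lipschitz or boundedness assumption. The constants $\Omega_1,\Omega_2$ become squared distances to the starting point, and the dependence on $M$ is kept (Theorem 3.2).
2. The leading coefficient in (1.5) is divided by four (Corollary 3.3 and Remark 3.8).
3. Its iteration count is optimal up to an additive constant (Corollary 3.4 and Theorem 3.5). The costs of the smooth term and of the linear operator turn out to combine as the square root of a sum of squares.

### 1.3. Organization of the paper.

Section 2 describes the algorithm. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix (Section 5).

## 2. Algorithm.

The method is determined by $\lambda$ and by step sizes $0<\tau_1\le\tau_2\le\cdots$. For $t>0$, let $\vartheta(t)=\frac12(\sqrt{t^2+4}-t)$ be the root in $(0,1)$ of $1/\vartheta-\vartheta=t$. Put
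$$\theta_1=1,\quad a_1=\tau_1;\qquad \theta_k=\vartheta(L\tau_k),\quad a_k=2\tau_k\quad(k\ge2),$$
$$b_k=\tau_k+\tau_{k+1},\qquad A_k=\sum_{j=1}^ka_j=\sum_{j=1}^{k-1}b_j+\tau_k .$$

**Algorithm 2.1 (OPDFP).** Choose $x_1\in\mathbb R^d$ and $y_1\in\mathbb R^r$, and set $v_0=s_0=0$. For $k=1,2,\dots$:

1. $x_k^{\rm md}=(1-\theta_k)\big(v_{k-1}-\frac{\theta_k}{L}s_{k-1}\big)+\theta_kx_k$ and $G_k=\nabla f(x_k^{\rm md})$.
2. $v_k=x_k^{\rm md}-\frac1LG_k$ and $s_k=(1-\theta_k)s_{k-1}+\theta_kG_k$.
3. $\bar x_k=x_k-a_kG_k-(\tau_{k+1}-\tau_k)s_k$ and $\bar y_k=y_1+\frac{\tau_k^2}{\tau_{k+1}^2}(y_k-y_1)$.
4. $\hat y_k=\operatorname{Prox}_{\frac{\lambda}{\tau_{k+1}}g^*}\Big(\bar y_k+\frac{\lambda}{\tau_{k+1}}B\big(\bar x_k-\tau_{k+1}B^T\bar y_k\big)\Big)$.
5. $\hat x_k=\bar x_k-\tau_{k+1}B^T\hat y_k$.
6. $x_{k+1}=x_k-a_kG_k-b_kB^T\hat y_k$ and $y_{k+1}=\bar y_k+\frac{b_k}{\tau_{k+1}}(\hat y_k-\bar y_k)$.

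With $\hat z_j=(\hat x_j,\hat y_j)$, the output after $k$ iterations is
$$z_{k+1}^{\rm ag}=\frac1{A_k}\Big(\sum_{j=1}^{k-1}b_j\hat z_j+\tau_k\hat z_k\Big).$$

The vector $B^T\bar y_k$ is a linear combination of $B^Ty_1$ and the earlier vectors $B^T\hat y_j$, and it can be updated recursively. Each iteration thus uses one gradient, one proximity operator and one product with each of $B$ and $B^T$. Only a fixed number of vectors is stored.

**Remark 2.1 (Connection with other algorithms).** Steps 4 and 5 are the predictor and corrector of PDFP. The doubled gradient weight $a_k=2\tau_k$ comes from OGM [14]. For constant steps the dual update is the Peaceman–Rachford reflection $y_{k+1}=2\hat y_k-y_k$; it is known that over-relaxation improves ergodic bounds [4]. The pull of $y_k$ towards $y_1$ is the stabilization used in online learning by Fang, Harvey, Portella and Friedlander [11].

The new ingredient is the averaged gradient $s_k$ in Steps 1 and 3. It makes an explicit gradient step obey the same ergodic inequality as a proximal step of length $\tau_k$, with a spare negative term (Lemma 5.3). That term pays for the growth of the steps. As a result, the factor two of OGM and the factor two of the reflection are gained together.

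## 3. Convergence.

We first give an estimate for general step sizes. We then choose the steps and show that the choice is optimal.

**Definition 3.1.** For $\tilde z=(\tilde x,\tilde y)$ and $z=(x,y)\in\mathbb R^d\times\operatorname{dom}g^*$, let
$$Q(\tilde z,z)=\mathcal L(\tilde x,y)-\mathcal L(x,\tilde y).$$
The partial primal-dual gap [3] on balls around the starting point is
$$\mathcal G_{R_x,R_y}(\tilde z)=\sup\big\{Q(\tilde z,z):\ \|x-x_1\|\le R_x,\ \|y-y_1\|\le R_y,\ y\in\operatorname{dom}g^*\big\}.$$

**Theorem 3.2.** *Let $\lambda\|B\|^2\le1$, and let the nondecreasing steps $\tau_k$ satisfy*
$$L\tau_2^2\le\tau_1,\qquad L(\tau_{k+1}^2-\tau_k^2)\le2\tau_k\quad(k\ge2),\tag{3.1}$$
$$a_{k+1}\Big(\frac1{\theta_{k+1}}-1\Big)\le\frac{a_k}{\theta_k}\quad(k\ge1).\tag{3.2}$$
*Then for every $k\ge1$ and every $z\in\mathbb R^d\times\operatorname{dom}g^*$, Algorithm 2.1 satisfies*
$$Q(z_{k+1}^{\rm ag},z)\le\frac{\|x-x_1\|^2+\tau_{k+1}^2\|y-y_1\|_M^2}{2A_k}.\tag{3.3}$$

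To choose the steps, put $\varphi(t)=t/\vartheta(t)$. The function $\varphi(t)-t=t\,(1/\vartheta(t)-1)$ increases strictly from $0$ to $\infty$. So there is a unique sequence, independent of the problem, with
$$t_1=t_2=\tfrac56,\qquad \varphi(t_{k+1})-t_{k+1}=\varphi(t_k)\quad(k\ge2).\tag{3.4}$$
Given $\tau>0$, we set
$$\tau_k=\min\{t_k/L,\ \tau\}.\tag{3.5}$$

**Corollary 3.3.** *The steps (3.5) satisfy the hypotheses of Theorem 3.2. For every $k\ge1$ and every $z\in\mathbb R^d\times\operatorname{dom}g^*$,*
$$Q(z_{k+1}^{\rm ag},z)\le\Big(\frac{L}{(k-\frac12)^2}+\frac1{4\tau(k-\frac12)}\Big)\Big(\|x-x_1\|^2+\tau^2\|y-y_1\|_M^2\Big).\tag{3.6}$$

For positive $\beta,R_x,R_y,\varepsilon$, define
$$S=\sqrt{\frac{LR_x^2}{\varepsilon}+\frac{\beta^2R_x^2R_y^2}{4\varepsilon^2}},\qquad \mu=\frac{LR_x^2}{\varepsilon S},\qquad N^\star=S-\frac12\ln(1+\mu).\tag{3.7}$$

**Corollary 3.4.** *Suppose $\rho_{\max}(M)\le\beta^2$, and use (3.5) with $\tau=R_x^2/(2\varepsilon S)$. Then*
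$$\mathcal G_{R_x,R_y}(z_{k+1}^{\rm ag})\le\varepsilon\qquad\text{for all }k\ge\min\{S+\tfrac12,\ N^\star+\tfrac32\}.$$

For the lower bound, take $x_1=0$ and $y_1=0$. Let $\mathcal P(L,\beta,R_x,R_y)$ be the class of problems (1.2), in all dimensions, that have $\|B\|\le\beta$ and a saddle point with $\|x^*\|\le R_x$ and $\|y^*\|\le R_y$.

An *$N$-iteration method* is given the dimensions, the four parameters and the whole function $g$. In each of its $N$ iterations it makes, in any order, at most one call to each of
$$x\mapsto(f(x),\nabla f(x)),\qquad x\mapsto Bx,\qquad y\mapsto B^Ty .$$
Its queries and its output $\tilde z$ are arbitrary deterministic functions of the earlier answers. APDFP, OPDFP and the methods of [6, 8] are of this type.

**Theorem 3.5.** *Let $N<N^\star-\frac72$. For every $N$-iteration method there is a problem in $\mathcal P(L,\beta,R_x,R_y)$, with $g=R_y\|\cdot\|$, on which $\mathcal G_{R_x,R_y}(\tilde z)>\varepsilon$.*

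Corollary 3.4 applies to this class with $\lambda=1/\beta^2$. Hence the least number $N_\varepsilon$ of iterations with which some method guarantees a gap of at most $\varepsilon$ satisfies
$$\big\lceil N^\star-\tfrac72\big\rceil\le N_\varepsilon\le\big\lceil N^\star+\tfrac32\big\rceil .\tag{3.8}$$
OPDFP achieves the upper bound, and the two bounds differ by five. The function $g$ in Theorem 3.5 is Lipschitz continuous, so (3.8) also holds under the assumptions of [22].

The next result shows that the iteration (1.4) had to be changed.

**Proposition 3.6.** *Let $k\ge1$, $c\ge0$ and $R>0$. Consider APDFP (1.4) with $\lambda=1$, $\theta_j=2/(j+1)$ and $\gamma_j=1/(L+cj)$. There is a problem with $\|B\|=1$ and a saddle point $z^*$, and a starting point with $\|x_1-x^*\|=R$ and $y_1=y^*$, such that*
$$Q(z_{k+1}^{\rm ag},z^*)\ge\frac{L^2R^2}{32\,(L\ln(k+1)+ck)}.$$

For $c=L/k$ this is of order $LR^2/\ln k$, whereas (1.5) with $\Omega_1=R^2$ and $\Omega_2=0$ would be $4LR^2/(k+1)^2$. So on unbounded domains (1.5) is false if $\Omega_1,\Omega_2$ are read as fixed multiples of the squared distances to the starting point.

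The parameter $\tau$ plays the role of $1/(2c)$, and its best value depends on the radii. No method can avoid such a dependence.

**Proposition 3.7.** *Consider an $N$-iteration method that is not given the radii. For all $R_x,R_y>0$ there are a problem in $\mathcal P(L,\beta,0,R_y)$ and a problem in $\mathcal P(L,\beta,R_x,0)$ on which its gaps, $\mathcal G_{0,R_y}$ and $\mathcal G_{R_x,0}$ respectively, add up to at least $\beta R_xR_y/(4(N+1))$.*

Letting $R_y\to\infty$ shows that no such method satisfies $\mathcal G_{R_x,R_y}\le C(LR_x^2/N^2+\beta R_xR_y/N)$ for all radii, whatever the constant $C$.

**Remark 3.8 (Comparison with earlier bounds).** With $c=1/(2\tau)$, the primal step of APDFP also tends to $\tau$. The bound (1.5) is then asymptotic to $(\Omega_1+\tau^2\rho_{\max}(M)\Omega_2)/(\tau k)$, and the corresponding coefficient in (3.6) is four times smaller. With $\lambda=\|B\|^{-2}$ and $\tau=1/\|B\|$, the bound (3.6) improves the two terms of (1.3) by asymptotic factors $4$ and $4\sqrt2$. For $B=I$ and $\lambda=1$ we have $M=0$, and letting $\tau\to\infty$ recovers the leading constant of OptISTA.

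**Remark 3.9 (Objective error).** Let $g$ be $R_y$-Lipschitz and $y_1=0$. Then $\operatorname{dom}g^*$ lies in the ball of radius $R_y$, so $F(\tilde x)-F(x)\le\mathcal G_{R_x,R_y}(\tilde z)$ whenever $\|x-x_1\|\le R_x$. Our upper bounds therefore also bound the objective error.

**Remark 3.10 (Scope of the lower bound).** Theorem 3.5 concerns the partial gap, deterministic methods and large dimensions. It does not cover methods such as gradient sliding [15], which spend many matrix products on each gradient. It also does not exclude faster rates when $BB^T$ is well conditioned [7].

## 4. Conclusions.

OPDFP has the same cost per iteration as APDFP and keeps its separate conditions on the step size and on $\lambda$. It removes the Lipschitz assumption on $g$, and its worst-case iteration count for the partial primal-dual gap is within five of the best possible. These results concern the worst case, and we have not studied the practical performance of the method.

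## 5. Appendix.

We use Moreau's characterization of smooth convex functions [1, Theorem 18.15]. A function $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient if and only if
$$f(x)=\min_v\Big\{\phi(v)+\frac L2\|x-v\|^2\Big\}\tag{5.1}$$
for some proper lower semicontinuous convex $\phi$. The minimizer is then $v=x-\nabla f(x)/L$, and $\nabla f(x)\in\partial\phi(v)$.

We also use the following identity, valid for all scalars $a,t$ and every semi-inner product:
$$a\langle w,u-tw\rangle=\tfrac12\|u\|^2-\tfrac12\|u-aw\|^2-a\big(t-\tfrac a2\big)\|w\|^2 .\tag{5.2}$$

### 5.1. Proof of Theorem 3.2.

Assume the hypotheses of the theorem, and fix $k$ and $z=(x,y)$. In this subsection sums run over $1\le j\le k$ unless stated otherwise. Write $X=x_{k+1}^{\rm ag}$ and $p_j=B^T\hat y_j$. Let $\tilde b_j=b_j$ for $j<k$ and $\tilde b_k=\tau_k$. Then
$$\sum\tilde b_j=A_k,\qquad A_kz_{k+1}^{\rm ag}=\sum\tilde b_j\hat z_j,\qquad 0<\tilde b_j\le b_j\le2\tau_{j+1}.$$

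The first lemma deals with the dual variable.

**Lemma 5.1.**
$$A_kQ(z_{k+1}^{\rm ag},z)\le A_k\big(f(X)-f(x)\big)+\sum\tilde b_j\langle p_j,\hat x_j-x\rangle+\frac{\tau_{k+1}^2}{2}\|y-y_1\|_M^2 .$$

*Proof.* The optimality condition in Step 4, together with Step 5, gives
$$B\hat x_j+\tau_{j+1}M(\bar y_j-\hat y_j)\in\partial g^*(\hat y_j).$$
Put $E_j=\tau_{j+1}\langle M(\bar y_j-\hat y_j),\hat y_j-y\rangle$. The subgradient inequality yields
$$g^*(\hat y_j)-g^*(y)+\langle B\hat x_j,y\rangle-\langle Bx,\hat y_j\rangle\le\langle p_j,\hat x_j-x\rangle+E_j .$$
Multiply by $\tilde b_j$, sum, and apply Jensen's inequality to $g^*$. It remains to show that $\sum\tilde b_jE_j\le\frac12\tau_{k+1}^2\|y-y_1\|_M^2$.

Apply (5.2) in the semi-inner product of $M$, with $u=\tau_{j+1}(\bar y_j-y)$, $w=\bar y_j-\hat y_j$, $t=\tau_{j+1}$ and $a=\tilde b_j\le2t$. By Step 6,
$$\tilde b_jE_j\le\frac{\tau_{j+1}^2}{2}\big(\|\bar y_j-y\|_M^2-\|y_{j+1}-y\|_M^2\big)\quad(j<k),\qquad \tilde b_kE_k\le\frac{\tau_{k+1}^2}{2}\|\bar y_k-y\|_M^2 .$$
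By Step 3 and the convexity of $\|\cdot\|_M^2$,
$$\tau_{j+1}^2\|\bar y_j-y\|_M^2\le\tau_j^2\|y_j-y\|_M^2+(\tau_{j+1}^2-\tau_j^2)\|y_1-y\|_M^2 .$$
The sum now telescopes to the required bound. ∎

The next two lemmas deal with the smooth term. For a sequence $\xi_1,\dots,\xi_k$ of numbers or vectors, write
$$\xi_1'=\xi_1,\qquad \xi_j'=\xi_j+\Big(\frac1{\theta_j}-1\Big)(\xi_j-\xi_{j-1})\quad(j\ge2).$$

**Lemma 5.2.** *If $\psi$ is proper and convex and $\zeta_j\in\partial\psi(\xi_j)$, then*
$$A_k\,\psi\Big(\frac1{A_k}\sum a_j\xi_j'\Big)\le\sum a_j\big[\psi(\xi_j)+\langle\zeta_j,\xi_j'-\xi_j\rangle\big].$$

*Proof.* Let $\omega_j=a_j/\theta_j-a_{j+1}(1/\theta_{j+1}-1)$ for $j<k$, and let $\omega_k=a_k/\theta_k$. These weights are nonnegative by (3.2). Since $\theta_1=1$, we have $\sum a_j\chi_j'=\sum\omega_j\chi_j$ for every sequence $(\chi_j)$. In particular $\sum\omega_j=A_k$.

By Jensen's inequality the left side is at most
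$$\sum\omega_j\psi(\xi_j)=\sum a_j\psi(\xi_j)+\sum_{j=2}^ka_j\Big(\frac1{\theta_j}-1\Big)\big(\psi(\xi_j)-\psi(\xi_{j-1})\big).$$
Finally, $\psi(\xi_j)-\psi(\xi_{j-1})\le\langle\zeta_j,\xi_j-\xi_{j-1}\rangle$. ∎

**Lemma 5.3.** *Let $x_j^\circ=x_j-(a_j-\tau_j)G_j$. There is a vector $q$ such that*
$$A_k\big(f(X)-f(x)\big)\le\sum a_j\Big[\langle G_j,x_j^\circ-x\rangle+\langle q,X-x_j^\circ\rangle-\frac1{2L}\|s_j-q\|^2\Big].\tag{5.3}$$

*Proof.* For every $j\ge1$ we have $1/\theta_j-\theta_j=L(a_j-\tau_j)$. Steps 1 and 2 therefore give $s_j'=G_j$ and
$$v_j'=\frac{v_j-(1-\theta_j)v_{j-1}}{\theta_j}=x_j-\frac{1-\theta_j}{L}s_{j-1}-\frac{G_j}{L\theta_j}=x_j^\circ-\frac{s_j}{L}.\tag{5.4}$$
Let $\phi$ be as in (5.1), so that $G_j\in\partial\phi(v_j)$. Put
$$V=\frac1{A_k}\sum a_jv_j',\qquad q=L(X-V),\qquad G=\nabla f(x),\qquad v=x-\frac GL .$$
By (5.1),
$$f(X)\le\phi(V)+\langle q,X-V\rangle-\frac{\|q\|^2}{2L},\qquad f(x)=\phi(v)+\frac{\|G\|^2}{2L}.$$
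Apply Lemma 5.2 to $\phi$ and $(v_j)$, and use $\phi(v_j)\le\phi(v)+\langle G_j,v_j-v\rangle$. We obtain
$$A_k\big(f(X)-f(x)\big)\le\sum a_j\Big[\langle G_j,v_j'-v\rangle+\langle q,X-v_j'\rangle-\frac{\|q\|^2+\|G\|^2}{2L}\Big].$$
By (5.4), this right side equals the right side of (5.3) plus
$$\frac1L\sum a_j\Big[\tfrac12\|s_j\|^2-\tfrac12\|G\|^2-\langle G_j,s_j-G\rangle\Big]=-\frac1L\sum a_j\Big[\tfrac12\|s_j-G\|^2+\langle s_j-G,\,s_j'-s_j\rangle\Big].$$
The last sum is nonnegative, by Lemma 5.2 applied to $\psi=\frac12\|\cdot-G\|^2\ge0$ and $(s_j)$. ∎

**Proof of Theorem 3.2.** We have $A_k\langle q,X-x\rangle=\sum\tilde b_j\langle q,\hat x_j-x\rangle$. Hence Lemmas 5.1 and 5.3 give
$$A_kQ(z_{k+1}^{\rm ag},z)\le\sum\Big[I_j+J_j-\frac{a_j}{2L}\|s_j-q\|^2\Big]+\frac{\tau_{k+1}^2}{2}\|y-y_1\|_M^2,\tag{5.5}$$
where
$$I_j=a_j\langle G_j-q,\,x_j^\circ-x\rangle,\qquad J_j=\tilde b_j\langle p_j+q,\,\hat x_j-x\rangle .$$
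Define
$$e_j=x_j-x-(a_j-\tau_j)q,\qquad \bar e_j=e_j-a_j(G_j-q)=x_j-a_jG_j-x+\tau_jq .$$
Then $e_1=x_1-x$. Step 6 gives $e_{j+1}=\bar e_j-b_j(p_j+q)$.

*Step 1 (the terms $I_j$).* We have $x_j^\circ-x=e_j-(a_j-\tau_j)(G_j-q)$. By (5.2),
$$I_j=\tfrac12\|e_j\|^2-\tfrac12\|\bar e_j\|^2+a_j\big(\tau_j-\tfrac{a_j}2\big)\|G_j-q\|^2 .$$
The last term vanishes for $j\ge2$. For $j=1$ it equals $\frac12\tau_1^2\|s_1-q\|^2$, because $s_1=G_1$.

*Step 2 (the terms $J_j$).* Let $\Delta_j=\tau_{j+1}-\tau_j\ge0$. Steps 3 and 5 of the algorithm give
$$\hat x_j-x=\bar e_j-\tau_{j+1}(p_j+q)-\Delta_j(s_j-q).$$
By (5.2),
$$J_j=\tfrac12\|\bar e_j\|^2-\tfrac12\|\bar e_j-\tilde b_j(p_j+q)\|^2-\tilde b_j\Big[\big(\tau_{j+1}-\tfrac{\tilde b_j}2\big)\|p_j+q\|^2+\Delta_j\langle p_j+q,s_j-q\rangle\Big].$$
Since $\tau_{j+1}-\tilde b_j/2\ge\Delta_j/2$, the bracket is at least $-\frac12\Delta_j\|s_j-q\|^2$. Also $\tilde b_j\Delta_j\le\tau_{j+1}^2-\tau_j^2$. Therefore
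$$J_j\le\tfrac12\|\bar e_j\|^2-\tfrac12\|\bar e_j-\tilde b_j(p_j+q)\|^2+\tfrac12(\tau_{j+1}^2-\tau_j^2)\|s_j-q\|^2 .$$

*Step 3 (summation).* The middle term in the last display is $-\frac12\|e_{j+1}\|^2$ for $j<k$, and it is nonpositive for $j=k$. So the sum in (5.5) is at most
$$\tfrac12\|x_1-x\|^2+\tfrac12\Big(\tau_2^2-\frac{\tau_1}{L}\Big)\|s_1-q\|^2+\tfrac12\sum_{j=2}^k\Big(\tau_{j+1}^2-\tau_j^2-\frac{2\tau_j}{L}\Big)\|s_j-q\|^2 .$$
By (3.1) this is at most $\frac12\|x_1-x\|^2$, which proves (3.3). ∎

### 5.2. Proofs of Corollaries 3.3 and 3.4.

**Lemma 5.4.** *The steps (3.5) are nondecreasing and satisfy (3.1) and (3.2). With $T=L\tau$, for every $k\ge1$,*
$$A_k\ge2\tau\Big(k-T+\max\big\{-\tfrac12,\ \tfrac12\ln(1+2T)-\tfrac32\big\}\Big).\tag{5.6}$$

*Proof.* *Step 1 (growth of $t_k$).* The function $\vartheta$ is decreasing, $\vartheta(\frac56)=\frac23$, and $\varphi(t)=t^2+1-\vartheta(t)^2$. By (3.4), $t_{k+1}>t_k$ for $k\ge2$. For such $k$ put
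$$D_k=t_{k+1}-t_k,\qquad \vartheta_k=\vartheta(t_k),\qquad \delta_k=\vartheta_k^2-\vartheta_{k+1}^2>0 .$$
Then (3.4) can be written in the two forms
$$t_{k+1}^2-t_k^2=t_{k+1}-\delta_k,\qquad (2D_k-1)\,t_{k+1}=D_k^2-\delta_k .\tag{5.7}$$
The first form gives $D_k<1$. It also gives $t_{k+1}\le2t_k$. Otherwise we would have $t_{k+1}>\frac53$ and $t_{k+1}^2-t_k^2>\frac34t_{k+1}^2>t_{k+1}$. Hence
$$t_{k+1}^2-t_k^2\le2t_k.\tag{5.8}$$
Since $1+\vartheta_k\vartheta_{k+1}\ge\vartheta_k+\vartheta_{k+1}$ and $\vartheta_k\vartheta_{k+1}\le\frac49$,
$$D_k=(\vartheta_k-\vartheta_{k+1})\frac{1+\vartheta_k\vartheta_{k+1}}{\vartheta_k\vartheta_{k+1}}\ge\frac{\delta_k}{\vartheta_k\vartheta_{k+1}}\ge2\delta_k .$$
The second form in (5.7) now gives $(2D_k-1)(t_{k+1}-D_k/2)\ge0$. Thus $D_k\ge\frac12$, and in particular $t_3\ge\frac43$. It follows that
$$\frac{D_k^2}{t_{k+1}}\ge\frac{D_k}{2(1+t_k)}\ge\frac12\ln\frac{1+t_{k+1}}{1+t_k},\qquad \sum_{k\ge2}\frac{\delta_k}{t_{k+1}}\le\frac{\vartheta_2^2}{t_3}\le\frac13 .$$
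For $m\ge2$ we have $2t_m-m=-\frac13+\sum_{k=2}^{m-1}(2D_k-1)$. Using (5.7) once more,
$$2t_m-m\ge\max\Big\{-\frac13,\ \frac12\ln\frac{6(1+t_m)}{11}-\frac23\Big\}.\tag{5.9}$$

*Step 2 (the step conditions).* We have $L\tau_1=L\tau_2\le\frac56$ and $\theta_2\ge\frac23$. This gives the first part of (3.1), and (3.2) for $k=1$.

For $k\ge2$, condition (3.2) reads $\varphi(L\tau_{k+1})-L\tau_{k+1}\le\varphi(L\tau_k)$. If $t_k\ge T$, then $\tau_{k+1}=\tau_k$ and both conditions are trivial. Otherwise $L\tau_k=t_k$ and $L\tau_{k+1}\le t_{k+1}$. The conditions then follow from (5.8) and (3.4), because their left sides increase with $\tau_{k+1}$.

*Step 3 (the bound on $A_k$).* If $T<\frac56$, then $A_k=(2k-1)\tau$, and (5.6) follows from $\frac12\ln(1+2T)\le T$.

Otherwise let $m\ge2$ be the last index with $t_m\le T$. By (3.4) and induction, $LA_m=2\varphi(t_m)$. Hence $LA_m\ge2t_m^2\ge4Tt_m-2T^2$. Also $La_j\le2T$ for all $j$, with equality for $j>m$. So for every $k\ge1$,
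$$LA_k\ge LA_m+2T(k-m)\ge2T\,(k-T+2t_m-m).$$
Finally, $1+2T<3+2t_m\le\frac{28}{11}(1+t_m)$ and $\frac23+\frac12\ln\frac{14}3<\frac32$. Thus (5.9) implies (5.6). ∎

**Proof of Corollary 3.3.** Put $K=k-\frac12$, $u=1/\tau$ and $w=L/K$. Since $A_k$ is nondecreasing in $\tau$, (5.6) gives $A_k\ge2\tau'(K-L\tau')$ for all $0<\tau'\le\tau$. The choice $\tau'=1/(u+2w)$ yields
$$A_k\ge\frac{2K(u+w)}{(u+2w)^2}\ge\frac{2K}{u+4w}.$$
Insert this and $\tau_{k+1}\le\tau$ into (3.3). ∎

**Proof of Corollary 3.4.** The choice of $\tau$ gives $2T=\mu$ and $\tau^2(\beta^2R_y^2+4L\varepsilon)=R_x^2$. Hence
$$R_x^2+\tau^2\beta^2R_y^2=2R_x^2-4L\varepsilon\tau^2=4\varepsilon\tau(S-T).$$
For the stated values of $k$, (5.6) gives $A_k\ge2\tau(S-T)$. The claim follows from (3.3). ∎

### 5.3. Proof of Theorem 3.5.

The hard problem joins two known kinds of construction. One is a smoothed maximum of affine functions, as in [12, 9]. The other is a chain of differences, as in [17, 20]. We join them so that $B$ reveals nothing until the smooth part has been traversed, and we divide the budget $R_x^2$ optimally between the two parts.

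Since $N^\star$ is continuous in $\varepsilon$, we may increase $\varepsilon$ slightly. It is therefore enough to force a gap of at least $\varepsilon$.

*Step 1 (the problem).* Let $\nu=S-\mu$. By (3.7),
$$\frac\nu\mu=\frac{\beta^2R_y^2}{4L\varepsilon},\qquad \frac\varepsilon L\,\mu(\mu+\nu)=R_x^2.\tag{5.10}$$
Write $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. Let $m$ be the largest positive integer with $m+\frac12H_{m-1}\le\mu$, or $m=1$ if there is none. Let $n=\lfloor\nu\rfloor$. Then
$$m>\mu-1-\tfrac12H_m,\qquad H_m\le1+\ln(1+\mu),\qquad n>\nu-1 .$$
Hence $m+n-1>N^\star-\frac72$, and so
$$N\le m+n-2.\tag{5.11}$$

For $1\le i<m$ put
$$h_i=\frac{\varepsilon(m+1)}{i},\qquad \kappa_i=\sqrt{\frac{L\varepsilon(m+1)}{i(i+1)}} .$$
If $n\ge1$, put $h_m=\varepsilon(1+1/\mu)$ and $\kappa_m=\sqrt{L\varepsilon/\mu}$. If $n=0$, put $h_m=\kappa_m=0$.

Let $h_i^-=h_i-\kappa_i^2/L$. Then $h_i^-=\varepsilon(m+1)/(i+1)$ for $i<m$, and $h_m^-=\varepsilon$ if $n\ge1$. Since $m\le\mu$ when $m\ge2$,
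$$h_j\le h_i^-\qquad(1\le i<j\le m).\tag{5.12}$$

Take $d=r=3(m+n)$. Let $u_1,\dots,u_{m+n-1}\in\mathbb R^d$ and $w_1,\dots,w_n\in\mathbb R^r$ be orthonormal families, to be chosen in Step 4. Set $u_{m+n}=0$. Define
$$\phi_i(v)=\max_{1\le j\le i}\big(h_j-\kappa_j\langle u_j,v\rangle\big)\quad(i\le m),\qquad B=\frac\beta2\sum_{j=1}^nw_j(u_{m+j-1}-u_{m+j})^T .$$
Let $f_i$ be the envelope (5.1) of $\phi_i$, and take $f=f_m$ and $g=R_y\|\cdot\|$. Then $f$ is convex with an $L$-Lipschitz gradient, and $g^*$ is the indicator function of the ball of radius $R_y$. The matrix $B$ is a difference of two matrices of norm at most $\beta/2$, so $\|B\|\le\beta$.

*Step 2 (a saddle point and a test point).* Put
$$x^*=\sum_{i<m}\frac{h_i}{\kappa_i}u_i,\qquad y^*=\frac{2\kappa_m}{\beta}\sum_{j=1}^nw_j,\qquad x^\dagger=x^*+\frac{\varepsilon}{\kappa_m}\sum_{i=m}^{m+n-1}u_i ,$$
with $x^\dagger=x^*$ if $n=0$. We have
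$$\|x^*\|^2=\frac\varepsilon L(m+1)(m-1+H_{m-1})\le\frac\varepsilon L\mu^2 .$$
This is trivial for $m=1$. For $m\ge2$ it follows from the arithmetic-geometric mean inequality and the choice of $m$. By (5.10),
$$\|x^*\|^2\le\|x^\dagger\|^2\le\frac\varepsilon L(\mu^2+n\mu)\le R_x^2,\qquad \|y^*\|^2=\frac{4L\varepsilon n}{\beta^2\mu}\le R_y^2 .$$

Let $x\in\{x^*,x^\dagger\}$ and $v=x+\kappa_mu_m/L$. At $v$ the first $m-1$ affine pieces of $\phi_m$ vanish, and the last one equals $h_m^--\kappa_m\langle u_m,x\rangle\ge0$. Thus $-\kappa_mu_m\in\partial\phi_m(v)$, so $v$ is the minimizer in (5.1). This gives
$$\nabla f(x)=-\kappa_mu_m,\qquad f(x)=h_m^--\kappa_m\langle u_m,x\rangle+\frac{\kappa_m^2}{2L}.\tag{5.13}$$
Moreover $B^Ty^*=\kappa_mu_m$ and $Bx^*=0$. So $(x^*,y^*)$ is a saddle point, and the problem belongs to $\mathcal P(L,\beta,R_x,R_y)$.

*Step 3 (a gradient reveals one direction).* Let $1\le i\le m$, and suppose that $x$ is orthogonal to $u_i,\dots,u_m$. We claim that
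$$f(x)=f_i(x)\ge h_i^-,\qquad \nabla f(x)=\nabla f_i(x).\tag{5.14}$$
The minimizer that defines $f_i(x)$ has the form $v=x+L^{-1}\sum_{j\le i}\pi_j\kappa_ju_j$ for a probability vector $\pi$. Hence $\langle u_i,v\rangle\le\kappa_i/L$, and $\phi_i(v)\ge h_i^-$. For $j>i$, the $j$th piece at $v$ equals $h_j$, which is at most $h_i^-$ by (5.12). So $\phi_m(v)=\phi_i(v)$. Since $\phi_m\ge\phi_i$ everywhere, $v$ is also the minimizer that defines $f(x)$. This proves (5.14).

*Step 4 (choice of the directions).* We fix the vectors while the method runs. Each new vector is chosen orthogonal to the vectors already fixed and to all queries made so far in its space, including the current one. We say that the run is in state $i$ when the fixed vectors are $u_1,\dots,u_i$ and those $w_j$ with $j\le i-m$. The initial state is $0$. In state $i$, calls are answered as follows.

- *A call to $f$.* If $i<m$, fix $u_{i+1}$ and answer with $f_{i+1}$. This is correct by (5.14). If $i\ge m$, then $f$ is already determined.
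- *A call to $B$.* If $i<m$, the answer is $0$. If $i\ge m$, fix $w_{i-m+1}$ and $u_{i+1}$. Only the terms $j\le i-m+1$ of $B$ contribute, so the answer is determined.
- *A call to $B^T$.* Only the terms $j\le i-m$ contribute. The answer is determined and the state does not change.

The state grows by at most one per iteration, except in the iteration in which it reaches $m$, where it may grow by two. So the final state is at most $N+1$, and it is at most $N$ if $N<m$. By (5.11), $w_n$ is still free at the end if $n\ge1$, and $u_{m-1}$ is still free if $n=0$.

Choose all remaining vectors orthogonal also to the output $\tilde x$ or $\tilde y$. The dimensions suffice, because each space contains at most $2N+1$ queries and outputs. All the answers are consistent with the resulting problem.

*Step 5 (the gap).* Suppose $n\ge1$. Then $Bx^\dagger$ is a multiple of $w_n$, so $\langle Bx^\dagger,\tilde y\rangle=0$. Since $g^*\ge0$, we get $\mathcal L(x^\dagger,\tilde y)\le f(x^\dagger)$. Also $\mathcal L(\tilde x,y^*)\ge\mathcal L(x^*,y^*)=f(x^*)$. By (5.13),
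$$Q\big(\tilde z,(x^\dagger,y^*)\big)\ge f(x^*)-f(x^\dagger)=\varepsilon .$$

Suppose $n=0$. Then $B=0$, $u_m=0$ and $f(x^*)=0$, and $\tilde x$ is orthogonal to $u_{m-1}$. By (5.14),
$$Q\big(\tilde z,(x^*,0)\big)\ge f(\tilde x)\ge h_{m-1}^->\varepsilon .$$
In both cases $\mathcal G_{R_x,R_y}(\tilde z)\ge\varepsilon$. ∎

### 5.4. Proofs of Propositions 3.6 and 3.7.

**Proof of Proposition 3.6.** Put
$$\sigma_j=\frac{\theta_j}{\gamma_j}=\frac{2(L+cj)}{j+1},\qquad \Sigma=\sum_{j=1}^k\sigma_j,\qquad \eta=\frac{\sigma_1R}{4\Sigma}\le\frac R4 .$$
Take $d=1$, $r=2$, $f=0$ and $B=(1,0)^T$. Let $g^*(y)=\eta y^{(2)}$ on the cone $C=\{y:y^{(2)}\ge\max(y^{(1)},0)\}$, and $g^*=+\infty$ elsewhere. Then $z^*=0$ is a saddle point. Start from $x_1=R$ and $y_1=0$.

The dual step in (1.4) is $y_{j+1}=\Pi_C\big(y_j+\sigma_j(\bar x_j,-\eta)\big)$, where $\Pi_C$ is the projection onto $C$. Since $\bar x_1=R$, we get $y_2=\frac12\sigma_1(R-\eta)(1,1)$. The projection never decreases the second coordinate, because $C+(0,1)\subset C$. Hence
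$$y_{j+1}^{(2)}\ge\tfrac12\sigma_1R-\eta\Sigma=\tfrac14\sigma_1R\qquad(1\le j\le k).$$
As $y_{k+1}^{\rm ag}$ is a convex combination of $y_2,\dots,y_{k+1}$,
$$Q(z_{k+1}^{\rm ag},0)=g^*(y_{k+1}^{\rm ag})\ge\frac{\sigma_1^2R^2}{16\Sigma}.$$
It remains to note that $\sigma_1\ge L$ and $\Sigma\le2L\ln(k+1)+2ck$. ∎

**Proof of Proposition 3.7.** Let $n=N+1$, $d=r=3n$, $\delta=R_y/\sqrt n$ and $\eta=\beta R_x/(4\sqrt n)$. Fix a unit vector $w_1$, and take $f=0$ and $g^*(y)=\eta\max\{\delta-\langle w_1,y\rangle,0\}$. For orthonormal families $u_1,\dots,u_n$ and $w_1,\dots,w_n$, put
$$B'=\frac\beta2\sum_{j=1}^{n-1}(w_j-w_{j+1})u_j^T,\qquad B''=B'+\frac\beta2w_nu_n^T .$$
Both matrices have norm at most $\beta$.

As in Step 4 above, fix $u_i$ and $w_{i+1}$ at the $i$th call to $B^T$, orthogonal to the vectors already fixed and to all queries so far. Fix the remaining vectors in the same way at the end. Each answer is then determined by the vectors fixed up to that call. Moreover $u_n$ and $w_n$ are orthogonal to every query in their spaces. So $B'$ and $B''$ give the same answers and lead to the same output $\tilde z$. Let $t=\langle w_1,\tilde y\rangle$.

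For $B'$, the point $z'=(0,\delta\sum_jw_j)$ is a saddle point whose dual part has norm $R_y$. We have
$$\mathcal G_{0,R_y}(\tilde z)\ge Q(\tilde z,z')=g^*(\tilde y)\ge\eta(\delta-t).$$

For $B''$, let $x''=-\frac{2\eta}{\beta}\sum_ju_j$. Then $B''x''=-\eta w_1=\nabla g^*(0)$, so $(x'',0)$ is a saddle point. Since $\|2x''\|=R_x$,
$$\mathcal G_{R_x,0}(\tilde z)\ge Q\big(\tilde z,(2x'',0)\big)=-\eta\delta+2\eta t+g^*(\tilde y)\ge\eta t .$$
The two gaps add up to at least $\eta\delta=\beta R_xR_y/(4n)$. ∎
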